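\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumitem}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\1{\mathbf{1}}
\def\rmi{\mathrm i}\def\rme{\mathrm e}\def\rmd{\mathrm d}
\def\dL{\,\mathrm{dL}}\def\cont{\mathcal C}\def\F{\mathcal F}
\def\pol{\mathcal P}\def\lik{\mathcal L}
\def\var{\operatorname{Var}}\def\cov{\operatorname{Cov}}\def\cum{\operatorname{Cum}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Rem}{Remark}

\title{Rates and limit laws of the Whittle estimator\\
for long range dependent discrete time trawl processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Doukhan, Roueff and Rynkiewicz proved that a broadband Whittle estimator is
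consistent for long range dependent trawl processes. We obtain its rates of
convergence and limit laws under a fourth moment condition which covers Lévy,
mixed Poisson and binomial seeds. In a finite dimensional model the estimator
is asymptotically normal at rate $\sqrt n$ for every trawl exponent
$\alpha^*\in(1,2)$, even when the sample mean has a stable limit at the slower
rate $n^{1-1/\alpha^*}$. When the short range part of the spectrum is fitted
by a trigonometric polynomial of growing degree $m$, we give rates for all the
parameters without assuming that the parameter sets lie in a fixed compact
set. For seeds with jumps, the estimator of the memory parameter is then
asymptotically normal with an explicit variance of order $m^{\alpha^*}/n$. For
the seeds above and power law trawl sequences, a suitable degree gives an
error of order $n^{-1/(2+\alpha^*)}$.
\end{abstract}

\noindent{\it Keywords:} trawl processes; Whittle estimation; long memory;
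central limit theorem; sieves

\noindent{\it MSC:} 62M10; 62M15; 62F12; 60F05

\section{Introduction}\label{sec:intro}

Given a random process $\gamma=\{\gamma(u),u\in\R\}$, the \emph{seed}, and a
real sequence $(a_j)_{j\geq0}$, the \emph{trawl sequence}, the discrete time
trawl process of \cite{DJLS} is
\begin{equation}\label{eq:trawl}
X_k=\sum_{j\geq0}\gamma_{k-j}(a_j)\;,\qquad k\in\Z\;,
\end{equation}
under the following assumption.
\begin{enumerate}[label=(A-\arabic*),series=hyp]
\item\label{A1} The $\gamma_k$ are independent copies of $\gamma$, $a_j\to0$,
and $\sum_j(|\E\gamma(a_j)|+\var\gamma(a_j))<\infty$.
\end{enumerate}
The process $X$ is then stationary, ergodic and square integrable
\cite[Lemma~1]{DRR}.

Let $\mathrm L$ be the uniform probability on $[-\pi,\pi]$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\mathrm L)$, and $\|Y\|_p$ for the $L^p$ norm of a random variable.
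Convolutions and Fourier coefficients $c_k(h)$ are taken with respect to
$\mathrm L$. Let $\cont$ be the space of continuous $2\pi$-periodic functions
with the sup norm, $\pol_m$ the space of even real trigonometric polynomials
of degree at most $m$, and $H(s,C)$ the set of even real $h\in\cont$ with
$|c_k(h)|\leq C(1+|k|)^{-1-s}$. Set
$$
\rho(\lambda)=|1-\rme^{-\rmi\lambda}|\;,\qquad f_d=\rho^{-2d}/(2\pi)\;.
$$
We work in the additive spectral model of Doukhan, Roueff and Rynkiewicz
\cite{DRR}, with positive memory.
\begin{enumerate}[resume*=hyp]
\item\label{A2} $X$ has a positive spectral density $f=c^*(f_{d^*}+h^*)$, with
$c^*>0$, $d^*\in(0,1/2)$ and $h^*\in H(s,C)$ for some $s,C>0$. We put
$\alpha^*=2-2d^*\in(1,2)$.
\end{enumerate}
The periodogram of $X_1,\dots,X_n$ and the Whittle contrast are
$$
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{k=1}^n(X_k-\bar X_n)\rme^{-\rmi k\lambda}\Big|^2,
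\qquad
\Lambda_n(d,h)=\ln\int\frac{I_n}{f_d+h}\dL+\int\ln(f_d+h)\dL\;.
$$
Given sets $K_n\subset[0,1/2]\times\cont$ and deterministic tolerances
$t_n\geq0$, the estimator of \cite{DRR} is any $(\hat d_n,\hat h_n)\in K_n$
such that
\begin{equation}\label{eq:est}
\Lambda_n(\hat d_n,\hat h_n)\leq\inf_{K_n}\Lambda_n+t_n\;,
\end{equation}
completed by $\hat c_n=\int I_n/(f_{\hat d_n}+\hat h_n)\dL$ and
$\hat f_n=\hat c_n(f_{\hat d_n}+\hat h_n)$. The main result of that paper,
\cite[Theorem~2]{DRR}, is its strong consistency. Suppose that all the $K_n$
lie in one compact set on which $f_d+h>0$, that $(d^*,h_n^*)\in K_n$ for some
$h_n^*\to h^*$ in $\cont$, and that $t_n\to0$. Then
$(\hat c_n,\hat d_n,\hat h_n)\to(c^*,d^*,h^*)$ almost surely. The proof uses
only ergodicity, and the finer asymptotic behavior is left open in
\cite[Section~7]{DRR}.

The purpose of this paper is to determine that behavior. For Gaussian and
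linear long memory processes, the Whittle estimator is asymptotically normal
at rate $\sqrt n$ \cite{FT,GS}. This extends to dependent innovations under
conditions on their cumulants \cite{Hosoya,Shao}, but it can fail for
non-linear processes \cite{GT}. The results available for trawl processes with
jumps suggest slow rates. With a Poisson seed, $\bar X_n$ has an
$\alpha^*$-stable limit at rate $n^{1-1/\alpha^*}$ \cite{DJLS}, and the sample
autocovariances of closely related models also have stable limits \cite{HHS}.
The pairwise likelihood estimator of \cite{BLSV} is asymptotically normal
under short memory, and is conjectured there to have a stable limit at rate
$n^{1-1/\alpha^*}$ under long memory. The recent central limit theorem of
\cite{Norlyk} for the Gaussian quasi-likelihood applies to trawl processes but
excludes long memory. The nonparametric theory of \cite{SV} requires a
vanishing sampling step.

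We first show that, in a finite dimensional model, the Whittle estimator is
nevertheless asymptotically normal at rate $\sqrt n$ for all
$\alpha^*\in(1,2)$. The Poisson seed shows why. In that case $X$ is a sum of
rectangular pulses whose duration $T$ has tail index $\alpha^*$. A pulse
contributes about $T$ to $\sum_kX_k$. Since $1/f$ vanishes at the origin, it
contributes only about $T^{\alpha^*-1}\ln T$ to the Whittle score, and this
has a finite variance because $\alpha^*<2$.

We then treat the infinite dimensional model, in which $h^*$ is fitted in
$\pol_m$ with $m\to\infty$. We obtain rates for all the parameters and a
central limit theorem for $\hat d_n$ with variance of order $m^{\alpha^*}/n$.
For comparison, broadband estimation in Gaussian series has variance of order
$m/n$ \cite{MS}. The closest earlier result is \cite[Theorem~4.2]{FRS}, on a
wavelet estimator for the infinite source Poisson process, where the same
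inflation of the variance with the scale already appears. From discrete
observations, the error of that estimator is at best of order
$n^{-(2-\alpha^*)/(4-\alpha^*)}$, and no limit law is given. For the examples
of \cite[Section~3.3]{DRR} we obtain $n^{-1/(2+\alpha^*)}$, which is smaller
for every $\alpha^*\in(1,2)$.

Section~\ref{sec:main} states the general results and
Section~\ref{sec:examples} applies them to specific seeds.
Section~\ref{sec:approx} develops the deterministic approximation tools needed
in the infinite dimensional model. The statements of Sections~\ref{sec:main}
and~\ref{sec:examples} are proved in Section~\ref{sec:proofs}, and
Section~\ref{sec:conclusion} lists what remains open. Throughout, $\lesssim$
denotes an inequality up to a constant which may depend on the process and on
the model, but not on $n$, $m$, the running indices or the test functions.
We write $\asymp$ for a two-sided inequality of this kind.

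\section{Main results}\label{sec:main}

\subsection{A moment bound for trawl processes}

Let $\xi(j)=\gamma(a_j)-\E\gamma(a_j)$ for $j\geq0$ and $\xi(j)=0$ for $j<0$.
Define $\xi_k$ in the same way from $\gamma_k$, so that
$X_t-\E X_t=\sum_k\xi_k(t-k)$. Our condition on the seed does not require
independent increments.
\begin{enumerate}[resume*=hyp]
\item\label{A3} There is a non-increasing sequence $b_j=O(j^{-\alpha^*})$ such
that
$$
\E|\xi(i)-\xi(j)|^2+\E|\xi(i)-\xi(j)|^4\leq b_i-b_j\;,\qquad0\leq i\leq j\;.
$$
\end{enumerate}
Since $\xi(j)\to0$ almost surely, Fatou's lemma then gives
\begin{equation}\label{eq:marg}
\E\,\xi(i)^2+\E\,\xi(i)^4\leq b_i\;.
\end{equation}
For $x\in\ell^2(\Z)$ let $\F x(\lambda)=\sum_jx(j)\rme^{-\rmi j\lambda}$. The
letter $q$ always runs over $\{1,2,4,\dots\}$. For $J\subset\N$ set
$$
B_q=\Big\{\frac\pi{2q}<|\lambda|\leq\frac\pi q\Big\}\;,\qquad
T_q(J)=\Big\|\int_{B_q}|\F(\xi\1_J)|^2\dL\Big\|_2\;.
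$$
\begin{lem}\label{lem:energy}
Let $\xi$ be a random sequence, centered or not, satisfying \ref{A3}
and~\eqref{eq:marg}. Then, for all $i\geq0$ and $n\geq1$,
\begin{align}
T_q(J)&\lesssim q^{d^*}(1+i/q)^{-(\alpha^*-1)/2}
\quad\text{for every interval }J\subset[i,\infty)\;,\label{eq:T1}\\
T_q([0,i))&\lesssim q^{d^*}(i/q)^{1+d^*}\;,\label{eq:T2}\\
\sum_{j>n}T_q([j,j+n))^2&\lesssim n\,q^{2d^*}(1\wedge q/n)^{\alpha^*-1}\;.\label{eq:T3}
\end{align}
\end{lem}

\subsection{Integrated periodogram}

For an even real Borel function $\phi$ on $[-\pi,\pi]$, put
$$
|\phi|_q=\sup_{B_q}|\phi|\;,\qquad N(\phi)=\sum_qq^{-d^*}|\phi|_q\;.
$$
A logarithmic singularity at $0$ is compatible with $N(\phi)<\infty$. If
$N(\phi)<\infty$, then $\phi\rho^{2d^*}$ is bounded and we can define, for
real $x,y\in\ell^2(\Z)$,
$$
\nu_n(\phi)=\int\phi\,\frac{I_n-f}{f_{d^*}}\dL\;,\qquad
Q_\phi(x,y)=\int\phi\,\rho^{2d^*}\,\F x\,\overline{\F y}\dL\;,\qquad
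Q_\phi(x)=Q_\phi(x,x)\;.
$$
The bilinear form $Q_\phi$ is real, symmetric and shift invariant.

\begin{prop}\label{prop:dec}
Assume \ref{A1}--\ref{A3}. Whenever $N(\phi)<\infty$, we have
$\nu_n(\phi)=\mathsf S_n(\phi)+\mathsf R_n(\phi)+\mathsf M_n(\phi)$, where
\begin{gather}
\mathsf S_n(\phi)=\frac1n\sum_{k=1}^n\big(Q_\phi(\xi_k)-\E Q_\phi(\xi)\big)\;,
\qquad\|Q_\phi(\xi)\|_2\lesssim N(\phi)\;,\label{eq:S}\\
\|\mathsf R_n(\phi)\|_2\lesssim\frac1{\sqrt n}\sum_q|\phi|_q
\Big(q^{-1/2}+q^{-d^*}(1\wedge q/n)^{(\alpha^*-1)/4}\Big)\;,\label{eq:R}\\
|\mathsf M_n(\phi)|\leq\sum_q|\phi|_q\,M_{n,q}\;,\qquad
\E M_{n,q}\lesssim n^{d^*-1}q^{-d^*}\;,\label{eq:M}
\end{gather}
and the variables $M_{n,q}\geq0$ do not depend on $\phi$. In particular,
\begin{equation}\label{eq:L1}
\E|\nu_n(\phi)|\lesssim n^{-1/2}N(\phi)\;.
\end{equation}
\end{prop}

\begin{theo}\label{theo:clt}
Assume \ref{A1}--\ref{A3}. Let $\phi$ be even and continuous outside $0$, with
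$N(\phi)<\infty$. Then $\sqrt n\,\nu_n(\phi)$ converges in law to a centered
normal variable with variance $2\|\phi f/f_{d^*}\|^2+W(\phi)$, where
$$
W(\phi)=\var Q_\phi(\xi_1)-2\,\E\big[Q_\phi(\xi_1,\xi_2)^2\big]\;.
$$
\end{theo}

\subsection{Whittle estimation in finite dimension}

\begin{enumerate}[resume*=hyp]
\item\label{A4} $K_n=\{(d,h_\vartheta):\vartheta\in\Theta\}$ for all $n$, where
$\Theta$ is a compact subset of a Euclidean space and $d\in[0,1/2]$ is the
first coordinate of $\vartheta$. Each $h_\vartheta$ is even and
$f_d+h_\vartheta>0$. The map $\vartheta\mapsto(d,h_\vartheta)\in\R\times\cont$
is continuous and one-to-one. It takes the value $(d^*,h^*)$ at an interior
point $\vartheta^*$, near which it is twice continuously differentiable.
\end{enumerate}
Write $\theta=(c,\vartheta)$ and $F_\theta=c(f_d+h_\vartheta)$. Let
$\hat\theta_n$ be the parameter of $(\hat c_n,\hat d_n,\hat h_n)$, let $S$ be
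the gradient of $\ln F_\theta$ at $\theta^*=(c^*,\vartheta^*)$, and define the
symmetric matrices $\mathcal I$ and $\Omega$ by
$$
\mathcal I=\int SS^\top\dL\;,\qquad v^\top\Omega v=W(v^\top Sf_{d^*}/f)\;.
$$
\begin{theo}\label{theo:par}
Assume \ref{A1}--\ref{A4}, that $\mathcal I$ is invertible and that
$t_n=o(1/n)$. Then
$$
\sqrt n\,(\hat\theta_n-\theta^*)\Longrightarrow
\mathcal N\big(0,\;2\,\mathcal I^{-1}+\mathcal I^{-1}\Omega\,\mathcal I^{-1}\big)\;.
$$
\end{theo}

\subsection{Whittle estimation in infinite dimension}

Fix $M>1$ and define
$$
\mathcal K_m=\big\{(d,h)\in[0,1/2]\times\pol_m~:~
M^{-1}f_d\leq f_d+h\leq Mf_d\ \text{ outside }2\pi\Z\big\}\;.
$$
Each $\mathcal K_m$ is compact, so $\Lambda_n$ attains its minimum on it. The
union of these sets is unbounded in $[0,1/2]\times\cont$. Hence even
consistency over $\mathcal K_m$, as $m\to\infty$, is not covered by
\cite[Theorem~2]{DRR}.
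\begin{enumerate}[resume*=hyp]
\item\label{A5} We have $m=m_n\to\infty$ and $K_n\subset\mathcal K_m$. For $n$
large, $(d^*,h_n^*)\in K_n$, where $h_n^*\to h^*$ in $\cont$. With
$$
\beta_n=\|(h^*-h_n^*)/f_{d^*}\|\;,\qquad\varepsilon_n=\sqrt{m/n}+\beta_n\;,
$$
we have $\varepsilon_n=O(m^{-1/2-s_0})$ for some $s_0>0$.
\end{enumerate}

\begin{theo}\label{theo:rate}
Assume \ref{A1}--\ref{A3}, \ref{A5} and $t_n=O(\varepsilon_n^2)$. Then
\begin{gather*}
\|\hat f_n/f-1\|=O_P(\varepsilon_n)\;,\qquad
\hat d_n-d^*=O_P(\sqrt m\,\varepsilon_n)\;,\\
|\hat c_n-c^*|+\sup_{|\lambda|\leq\pi}(|\lambda|\vee m^{-1})^{2d^*}
|\hat h_n(\lambda)-h_n^*(\lambda)|=O_P(\sqrt m\,\varepsilon_n\ln m)\;.
\end{gather*}
\end{theo}

\begin{Rem}\rm
The sets $K_n$ of \cite[Lemma~3]{DRR} consist of pairs $(d,h)$ with
$h\in H(s,C)\cap\pol_m$ and $f_d+h$ uniformly bounded below. They lie in
$\mathcal K_m$ if $M$ is large, and $h_n^*$ is the Fourier sum of $h^*$ of
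order $m$, so $\beta_n\lesssim m^{-s-1/2}$. For $m\asymp n^{1/(2s+2)}$,
Theorem~\ref{theo:rate} gives
$$
\|\hat f_n/f-1\|=O_P\big(n^{-(2s+1)/(4s+4)}\big)\;,\qquad
|\hat d_n-d^*|+|\hat c_n-c^*|=O_P(y_n)\;,
$$
with $y_n=n^{-s/(2s+2)}\ln n$. The Fourier coefficients of $\hat h_n-h^*$ are
uniformly $O_P(y_n)$ and are bounded by $2C(1+|k|)^{-1-s}$. Summing them gives
$\sup|\hat h_n-h^*|=O_P(y_n^{s/(1+s)})$. Thus all three convergences of
\cite[Theorem~2]{DRR} hold at polynomial rates.
\end{Rem}

The bound on $\hat d_n$ can be sharpened. To identify the limit law we use one
more condition.
\begin{enumerate}[resume*=hyp]
\item\label{A6} For some $p>4$, $\E|\xi(j)|^p=O(j^{-\alpha^*})$. For some
$\kappa\geq0$, uniformly in $j_1\leq j_2\leq j_3\leq j_4$,
$$
\E[\xi(j_1)\xi(j_2)\xi(j_3)\xi(j_4)]=\kappa\,j_4^{-\alpha^*}+o(j_1^{-\alpha^*})
\quad\text{as }j_1\to\infty\;.
$$
\end{enumerate}
Define
\begin{gather}
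G(t)=\int_1^t\!\!\int_1^u\frac{(\ln v-1)\,v^{2d^*-1}}{(u^2-v^2)^{2d^*}}\,\rmd v\,\rmd u\;,
\qquad\mathcal G=\int_1^\infty G(t)^2\,\alpha^*t^{-\alpha^*-1}\,\rmd t\;,\nonumber\\
\sigma^2=\kappa\,\mathcal G\,
\Big(\frac{2^{2d^*-1}\sqrt\pi\;\Gamma(d^*)}{c^*\,\Gamma(d^*+1/2)\,\Gamma(1-2d^*)}\Big)^2\;.
\label{eq:sigma}
\end{gather}
Lemma~\ref{lem:psi} below shows that $\mathcal G<\infty$. Also $\mathcal G>0$,
because $G<0$ on $(1,\rme]$.

\begin{theo}\label{theo:d}
Assume \ref{A1}--\ref{A3} and \ref{A5}, with $K_n=\mathcal K_m$, $t_n=0$ and
$m^{4-\alpha^*}=o(n)$. Suppose that $M^{-1}<1+h^*/f_{d^*}<M$ on $[-\pi,\pi]$.
Then
$$
\hat d_n-d^*=O_P\Big(\sqrt{m^{\alpha^*}/n}+\sqrt m\,\beta_n\Big)\;.
$$
If moreover \ref{A6} holds and $n\beta_n^2=o(m^{\alpha^*-1})$, then
\begin{equation}\label{eq:cltd}
\sqrt{n/m^{\alpha^*}}\;(\hat d_n-d^*)\Longrightarrow\mathcal N(0,\sigma^2)\;.
\end{equation}
\end{theo}

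\section{Examples of seeds and trawl sequences}\label{sec:examples}

In this section $v_j=\sum_{i\geq j}|a_{i+1}-a_i|$.

\subsection{Linear processes}

Let $\gamma(u)=u\epsilon$, where $\epsilon$ is centered with a finite fourth
moment, and suppose that $v_j=O(j^{d^*-1})$. Since
$|a_i-a_j|^2\leq v_i^2-v_j^2$ for $i\leq j$, \ref{A3} holds with $b_j$
proportional to $v_j^2$. Theorem~\ref{theo:par} then reduces to a case of the
classical result of \cite{GS}.

\subsection{Lévy seed with a monotone sequence}

Let $\gamma$ be a Lévy process with $\var\gamma(1)=1$ and a finite fourth
cumulant $\kappa_4$. Let $(a_j)$ be non-increasing with
$a_j=O(j^{-\alpha^*})$. A centered increment of length $u$ has second moment
$u$ and fourth moment $\kappa_4u+3u^2$, so \ref{A3} holds with $b_j$
proportional to $a_j$. We show in Section~\ref{sec:proof-ex} that
\begin{equation}\label{eq:Wlevy}
W(\phi)=\kappa_4\sum_{T\geq1}(a_{T-1}-a_T)\,Q_\phi(\1_{[0,T)})^2\;.
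\end{equation}
For the sequence of \cite[Example~5]{DJLS} one has $f=c^*f_{d^*}$. In the
model $h_\vartheta=0$ we get $S=(1/c^*,-2\ln\rho)$ and
$\mathcal I=\mathrm{diag}(1/c^{*2},\pi^2/3)$. Thus $\sqrt n(\hat d_n-d^*)$ is
asymptotically normal with variance
$$
\frac6{\pi^2}+\frac{36\,\kappa_4}{\pi^4c^{*2}}\sum_{T\geq1}(a_{T-1}-a_T)\,
Q_{\ln\rho}(\1_{[0,T)})^2\;.
$$
For a linear process with the same spectrum, only the first term is present.

Theorem~\ref{theo:par} also covers the family $a_j=c(1+j)^{2d-2}$, which is
simulated in \cite{DRR}, with $d$ in a compact subinterval of $(0,1/2)$ having
$d^*$ in its interior. Here the autocovariance at lag $k\geq0$ is
$\sum_{j\geq k}a_j$, so that
$$
2\pi c_k(h_d)=\frac{\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}
\Big((1-2d)\sum_{j>k}j^{2d-2}-\frac{\Gamma(k+d)}{\Gamma(k+1-d)}\Big)\;.
$$
This is holomorphic in $0<\operatorname{Re}d<1/2$ and locally uniformly
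$O(k^{2\operatorname{Re}d-2})$. By Cauchy's estimates, $d\mapsto h_d\in\cont$
is smooth. The spectral density is at least $(a_0-a_1)/(2\pi)>0$. Finally
$\mathcal I$ is invertible, because one component of $S$ is constant and the
other is unbounded.

\subsection{Other seeds and sequences}

We now take the setting of \cite[Section~3.3]{DRR}. For some $c>0$ and
$\alpha^*\in(1,2)$,
\begin{equation}\label{eq:power}
0\leq a_j=c\,j^{-\alpha^*}(1+O(1/j))\;.
\end{equation}
The seed is one of the following.
\begin{enumerate}[label=(\alph*)]
\item A Lévy process. We write $\kappa_2>0$ and $\kappa_4$ for the second and
fourth cumulants of $\gamma(1)$.
\item A Poisson process with a random intensity $\zeta>0$. We set
$\kappa_2=\kappa_4=\E\zeta$.
\item The binomial seed $\gamma(u)=\sum_{i=1}^{n_0}\1\{U_i\leq u\}$, with
independent $U_i$ uniform on $[0,1]$. We set $\kappa_2=\kappa_4=n_0$.
\end{enumerate}
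The fact that $h^*\in H(\alpha^*-1,C)$ in these cases is
\cite[Proposition~2]{DRR}. On its own it only yields
$\beta_n\lesssim m^{1/2-\alpha^*}$. The next result improves this bound.

\begin{prop}\label{prop:ex}
In this setting, suppose that $\E\gamma(1)^4<\infty$ and that the spectral
density does not vanish. Then \ref{A1}--\ref{A3} hold with
$c^*=\kappa_2c\,\Gamma(d^*)\Gamma(1-d^*)/\Gamma(2-2d^*)$, and one can choose
$h_n^*\in\pol_m$ such that $\sup|h^*-h_n^*|\lesssim m^{1-\alpha^*}$ and
$\beta_n\lesssim m^{-3/2}$. If $\E\gamma(1)^6<\infty$, then \ref{A6} holds
with $\kappa=\kappa_4c$.
\end{prop}

Inserting these bounds in Theorems~\ref{theo:rate} and~\ref{theo:d} gives the
following.

\begin{cor}\label{cor:ex}
Under the assumptions of Proposition~\ref{prop:ex}, let $(\hat d_n,\hat h_n)$
minimize $\Lambda_n$ over $\mathcal K_m$, with $M$ as in Theorem~\ref{theo:d}.
\begin{enumerate}[label=(\roman*)]
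\item If $m\asymp n^{1/4}$, then $\|\hat f_n/f-1\|=O_P(n^{-3/8})$ and
$\sup|\hat h_n-h^*|=O_P(n^{-(\alpha^*-1)/4}\ln n)$.
\item If $m\asymp n^{1/(2+\alpha^*)}$, then
$\hat d_n-d^*=O_P(n^{-1/(2+\alpha^*)})$.
\item If $\E\gamma(1)^6<\infty$, $n=o(m^{2+\alpha^*})$ and
$m^{4-\alpha^*}=o(n)$, then \eqref{eq:cltd} holds. Moreover $\sigma^2>0$
unless the seed is Gaussian.
\end{enumerate}
\end{cor}

The choice $m\asymp n^{1/3}$ satisfies the conditions of (iii) for every
$\alpha^*\in(1,2)$, so it requires no knowledge of $\alpha^*$. The exponent in
(ii) coincides with the best attainable one for estimating $\alpha^*$ from $n$
independent, directly observed durations with tail
$c\,x^{-\alpha^*}(1+O(1/x))$, see \cite{HW}.

\section{Weighted trigonometric approximation}\label{sec:approx}

From now on we write $d=d^*$ and $\alpha=\alpha^*$, and we fix
$\eta=\min(d,1-2d)/5$. A function is called \emph{regular} if it is real,
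even, $2\pi$-periodic and continuously differentiable outside $2\pi\Z$.
Pointwise bounds are stated on $[-\pi,\pi]$.

\subsection{Kernel bounds}

Let $D_m=\F\1_{[1,m]}$ and let $\Phi_m=|D_m|^2/m$ be the Fejér kernel. Its
explicit form gives
$$
\Phi_m+|\Phi_m'|/m\lesssim\Upsilon_m\;,\qquad
\Upsilon_m(y):=m(1+m|y|)^{-2}\;.
$$
A \emph{majorant} is a finite linear combination, with non-negative
coefficients, of powers $|\lambda|^{-u}$ with $0\leq u\leq2d+\eta$. Majorants
and $\Upsilon_m$ are extended periodically. Note that $2d+\eta<1$.

\begin{lem}\label{lem:kernel}
The following bounds hold uniformly over all majorants $\omega$.
\begin{enumerate}[label=(\roman*)]
\item $\Upsilon_m*\omega(\lambda)\lesssim\omega(|\lambda|\vee m^{-1})$.
\item If $v$ is regular and $|v|+|\lambda v'|\leq\omega$, then
$$
\int_{-\pi}^\pi\Upsilon_m(y)|v(\lambda-y)-v(\lambda)|\,\rmd y\lesssim
\omega(\lambda)(1+m|\lambda|)^{-3/4}\;.
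$$
\item If $p\in\pol_m$ and $|p|\leq\omega$, then
$|p(\lambda)|+|p'(\lambda)|/m\lesssim\omega(|\lambda|\vee m^{-1})$.
\end{enumerate}
\end{lem}
\begin{proof}
A majorant is non-increasing in $|\lambda|$ and satisfies
$\omega(x/2)\leq2\omega(x)$ and $\int_0^x\omega\lesssim x\,\omega(x)$. Separating the
points where the argument of $\omega$ is within $1/m$ of $2\pi\Z$ from the
others gives $\Upsilon_m*\omega\lesssim\omega(1/m)$. This proves (i) and (ii)
for $|\lambda|\leq1/m$. For $|\lambda|>1/m$,
$$
\int_{|y|>|\lambda|/2}\Upsilon_m(y)\big(\omega(\lambda-y)+\omega(\lambda)\big)\,\rmd y
\lesssim\frac{\omega(\lambda)}{m|\lambda|}
+\frac1{m\lambda^2}\int_0^{|\lambda|}\omega
\lesssim\frac{\omega(\lambda)}{m|\lambda|}\;.
$$
If $|y|\leq|\lambda|/2$, then $\omega(\lambda-y)\leq2\omega(\lambda)$ and
$|v(\lambda-y)-v(\lambda)|\lesssim\omega(\lambda)|y/\lambda|$. Since
$\int_{|y|\leq|\lambda|}|y|\Upsilon_m(y)\,\rmd y\lesssim\ln(1+m|\lambda|)/m$,
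(i) and (ii) follow. For (iii), apply (i) to the identity
$p=(2\Phi_{2m}-\Phi_m)*p$ and to its derivative.
\end{proof}

\subsection{An orthonormal basis}

Let $C_k^{(\nu)}$ be the Gegenbauer polynomials and $(x)_k$ the rising
factorial. Set $\nu=2d$ and
$$
P_k(\lambda)=H_k^{-1/2}\,C_{2k}^{(\nu)}(\cos(\lambda/2))\;,\qquad
H_k=\frac{2\,\Gamma(2k+2\nu)}{(2k)!\,(2k+\nu)\,\Gamma(\nu)^2}\;,\qquad
e_k=\rho^{2d}P_k\;.
$$
We use three classical facts. First, $P_0,\dots,P_m$ span $\pol_m$, the
sequence $(e_k)_{k\geq0}$ is an orthonormal basis of the even functions of
$L^2(\mathrm L)$, and $-(\rho^{4d}P_k')'=k(k+2d)\rho^{4d}P_k$
\cite[Section~4.7]{Szego}. An integration by parts therefore gives
\begin{equation}\label{eq:bern}
\|p'/f_d\|\lesssim m\,\|p/f_d\|\;,\qquad p\in\pol_m\;.
\end{equation}
Second, $|C_k^{(\nu)}|\leq(2\nu)_k/k!$ on $[-1,1]$ and
\begin{equation}\label{eq:darboux}
e_k(\lambda)=\sqrt2\cos\big((k+d)\lambda-\pi d\big)+O\big(1/(k\lambda)\big)\;,
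\qquad1/k\leq\lambda\leq\pi\;,
\end{equation}
see \cite[Theorems~7.33.1 and~8.21.13]{Szego}. Hence the $e_k$ are uniformly
bounded. Third, for $\mu,\mu'>0$, by \cite[(18.18.16)]{DLMF},
\begin{equation}\label{eq:conn}
C_{2j}^{(\mu')}=\sum_{k=0}^j\frac{\mu+2k}\mu\,
\frac{(\mu')_{j+k}}{(\mu+1)_{j+k}}\,\frac{(\mu'-\mu)_{j-k}}{(j-k)!}\;C_{2k}^{(\mu)}\;.
\end{equation}

Let $|t|\leq\eta/4$. Apply \eqref{eq:conn} with $\mu'=\nu$ and $\mu=d-t$, and
integrate against $\rho^{2\mu}\dL$. Only the constant term survives, so
$$
u_k(t):=\langle\rho^{-2t},e_k\rangle=H_k^{-1/2}\,
\frac{(2d)_k\,(d+t)_k}{k!\,(1+d-t)_k}\,\frac{\Gamma(1+2d-2t)}{\Gamma(1+d-t)^2}>0\;.
$$
Stirling's formula and the duplication formula give
\begin{equation}\label{eq:uk}
u_k:=u_k(0)=\frac Uk+O(k^{-2})\;,\qquad
U=\sqrt{\frac2\pi}\,\frac{\Gamma(d+1/2)}{\Gamma(d)}\;.
\end{equation}
The logarithmic derivative of $t\mapsto u_k(t)$ is
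\begin{equation}\label{eq:lk}
\ell_k(t)=\ell_0(t)+\sum_{i=0}^{k-1}\Big(\frac1{i+d+t}+\frac1{i+1+d-t}\Big)
=2\ln k+\ell(t)+O(1/k)\;,
\end{equation}
uniformly in $t$, for some bounded function $\ell$.

\subsection{Inverse inequalities}

For a regular $\phi$ and $0\leq j\leq4$, define
$w(\lambda)=(1\wedge m|\lambda|)^{-\eta}$ and
$$
\phi^\sharp=|\phi|+(|\lambda|\wedge m^{-1})|\phi'|\;,\qquad
\|\phi\|_{(j)}=\big\|\phi^\sharp\1_{\{|\lambda|\geq1/m\}}\big\|
+m^{-1/2}\sup_{\lambda\neq0}\big(\phi^\sharp/w^j\big)\;.
$$
These norms are non-increasing in $j$, and $\|\phi\|\lesssim\|\phi\|_{(4)}$
because $4\eta<1/2$. Since $(g\phi)^\sharp\leq g^\sharp\phi^\sharp$,
\begin{equation}\label{eq:mult}
g^\sharp\leq Bw^i\quad\Longrightarrow\quad\|g\phi\|_{(i+j)}\leq B\|\phi\|_{(j)}\;.
\end{equation}
Let $\mathcal V(B)$ be the set of regular $v$ such that
$|v|+|\lambda v'|\leq B|\lambda|^{-2d}(|m\lambda|^\eta+|m\lambda|^{-\eta})$,
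and put $\mathsf Hv=(v-\Phi_m*v)/f_d$. Our main examples come from
$$
g_t=(m\rho)^{-2t}\;,\qquad|t|\leq\eta/4\;.
$$
With dots denoting derivatives in $t$, the functions $f_dg_t$, $f_d\dot g_t$
and $f_d\ddot g_t$ belong to $\mathcal V(B)$ with $B\lesssim1$.

\begin{lem}\label{lem:norm}
If $v\in\mathcal V(B)$, $p\in\pol_m$ and $\Delta=(v+p)/f_d$, then
$$
\|\mathsf Hv\|_{(1)}\lesssim B/\sqrt m\;,\qquad
\|\Delta\|_{(1)}\lesssim B/\sqrt m+\|\Delta\|\;.
$$
\end{lem}
\begin{proof}
We have $(1/f_d)^\sharp\lesssim|\lambda|^{2d}$. For $|\lambda|\leq1/m$,
Lemma~\ref{lem:kernel}(i) gives $(\mathsf Hv)^\sharp\lesssim Bw$. For
$|\lambda|\geq1/m$, Lemma~\ref{lem:kernel}(ii) bounds both $v-\Phi_m*v$ and
$(\Phi_m*v)'/m$, since $\int\Phi_m\dL=1$ and $\int\Phi_m'\dL=0$. Together with
the assumed bound on $v'$, this gives
$(\mathsf Hv)^\sharp\lesssim B|m\lambda|^{\eta-3/4}$. The first claim follows
because $\eta<1/4$.

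Next, $\Delta=\mathsf Hv+\tilde p/f_d$ with $\tilde p\in\pol_m$, and
$A:=\|\tilde p/f_d\|\lesssim B/\sqrt m+\|\Delta\|$. Expanding $\tilde p/f_d$ on
the bounded functions $e_0,\dots,e_m$ gives $|\tilde p/f_d|\lesssim\sqrt mA$.
By Lemma~\ref{lem:kernel}(iii), $(\tilde p/f_d)^\sharp\lesssim\sqrt mA$. By
\eqref{eq:bern}, $\|(\tilde p/f_d)^\sharp\|\lesssim A$. Hence
$\|\tilde p/f_d\|_{(0)}\lesssim A$.
\end{proof}

\begin{lem}\label{lem:ident}
Let $\tilde c>0$, $|\delta|\leq\eta/4$, $p\in\pol_m$ and
$\Delta=\tilde c\,g_\delta-c^*+p/f_d$. Then
$$
|\tilde c-c^*|+|\delta|\lesssim\sqrt m\,\|\Delta\|\;,\qquad
\|\Delta\|_{(1)}\lesssim\|\Delta\|\;.
$$
\end{lem}
\begin{proof}
For $k>m$ we have $\langle\Delta,e_k\rangle=u_ky_k$, where
$$
y_k=\tilde c\,\rme^{\delta x_k}-c^*\;,\qquad
x_k=\int_0^1\ell_k(t\delta)\,\rmd t-2\ln m\;.
$$
By Bessel's inequality and \eqref{eq:uk},
$\sum_{m<k\leq3m}y_k^2\lesssim m^2\|\Delta\|^2$. So some $k\in(m,2m]$
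satisfies $|y_k|+|y_{k+m}|\lesssim\sqrt m\|\Delta\|$. By \eqref{eq:lk}, $x_k$
and $x_{k+m}$ are bounded and $x_{k+m}-x_k\gtrsim1$. Therefore
$$
\tilde c|\delta|\lesssim|y_{k+m}-y_k|\;,\qquad
|\tilde c-c^*|\lesssim|y_k|+\tilde c|\delta|\;,\qquad
c^*|\delta|\leq\tilde c|\delta|+|\tilde c-c^*|\;,
$$
and all three quantities are $\lesssim\sqrt m\|\Delta\|$. Writing
$\tilde cg_\delta-c^*=\tilde c-c^*+\tilde c\int_0^\delta\dot g_t\,\rmd t$, we
see that $f_d(\tilde cg_\delta-c^*)\in\mathcal V(B)$ with
$B\lesssim\sqrt m\|\Delta\|$. Lemma~\ref{lem:norm} concludes the proof.
\end{proof}

\subsection{The projected score}

Let $\psi_m$ be the component of $\dot g_0=-2\ln(m\rho)$ orthogonal to the
constants and to $\pol_m/f_d$. Thus
\begin{equation}\label{eq:psi}
\psi_m=\dot g_0+\tau_m+p_m/f_d\quad\text{for some }\tau_m\in\R,\ p_m\in\pol_m\;.
\end{equation}
Let $Y$ satisfy $\PP(Y>y)=y^{-\alpha}$ for $y\geq1$, and set
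$\xi^0=\1_{[0,\lfloor Y\rfloor)}$. This is a single pulse, with
$\PP(\xi^0(j)=1)=(1+j)^{-\alpha}$ for $j\geq0$.

\begin{lem}\label{lem:psi}
The sequence $(\tau_m)$ is bounded, $m\|\psi_m\|^2\to4U^2$, and
\begin{equation}\label{eq:psibound}
\psi_m^\sharp\lesssim w\;,\qquad
|\psi_m(\lambda)|\lesssim|m\lambda|^{-\eta}\wedge|m\lambda|^{-1}\;.
\end{equation}
Moreover $m^{2d}\,\E[Q_{\psi_m}(\xi^0)^2]\to A_0^2\,\mathcal G<\infty$, where
$A_0=2^{2d+3/2}U/\Gamma(1-2d)$.
\end{lem}
\begin{proof}
The coefficients $z_k=\langle\psi_m,e_k\rangle$ vanish for $k\leq m$, and
$z_k=u_k(\ell_k(0)-2\ln m+\tau_m)$ for $k>m$. The number $\tau_m$ is
determined by $\sum_{k>m}u_kz_k=0$. Since $\int_1^\infty v^{-2}\ln v\,\rmd v=1$,
\eqref{eq:uk} and \eqref{eq:lk} give $\tau_m\to-2-\ell(0)$. Hence, uniformly
in $k>m$,
\begin{equation}\label{eq:zk}
z_k=2u_k\big(\ln(k/m)-1+o(1)\big)\;,\qquad
k|z_k|+k^2|z_{k+1}-z_k|\lesssim\ln(\rme k/m)\;.
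\end{equation}
It follows that
$m\|\psi_m\|^2\to4U^2\int_1^\infty(\ln v-1)^2v^{-2}\rmd v=4U^2$.
Lemma~\ref{lem:norm} now gives $\|\psi_m\|_{(1)}\lesssim m^{-1/2}$, and so
$\psi_m^\sharp\lesssim w$. For $\lambda\geq1/m$, insert \eqref{eq:darboux} in
$\sum_{k>m}z_ke_k$. The partial sums of the cosines are $O(1/\lambda)$, so
summation by parts and \eqref{eq:zk} bound the main term by $O(1/(m\lambda))$.
The error term is $O(\sum_{k>m}|z_k|/(k\lambda))=O(1/(m\lambda))$. This proves
\eqref{eq:psibound}.

Next, $|D_T(\lambda)|^2=\sum_{j<T}C_{2j}^{(1)}(\cos(\lambda/2))$. Using
\eqref{eq:conn} with $\mu'=1$ and $\mu=\nu$, we get
$$
Q_{\psi_m}(\1_{[0,T)})=\sum_{m<k\leq j<T}z_k\,\pi_{j,k}\;,\qquad
\pi_{j,k}=H_k^{1/2}\,\frac{\nu+2k}\nu\,\frac{(j+k)!}{(\nu+1)_{j+k}}\,
\frac{(1-\nu)_{j-k}}{(j-k)!}\;.
$$
By Stirling's formula, $0\leq\pi_{j,k}\lesssim k^\nu j^{-\nu}(1+j-k)^{-\nu}$,
and
$$
\pi_{j,k}\sim\frac{\sqrt2\,(2k)^\nu}{\Gamma(1-\nu)}\,(j^2-k^2)^{-\nu}
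\quad\text{as }k\to\infty\text{ and }j-k\to\infty\;.
$$
Since $\sum_{k=1}^jk^{\nu-1}(1+j-k)^{-\nu}\lesssim1$, the function
$G_m(t)=m^{\nu-1}Q_{\psi_m}(\1_{[0,\lfloor mt\rfloor)})$ satisfies
$|G_m(t)|\lesssim t^{1-\nu}\ln(\rme t)$ for $t>1$. It vanishes for $t\leq1$.
For fixed $t$ and small $x>0$, the terms with $j-k\leq xm$ contribute
$O(x^{1-\nu})$ to $G_m(t)$ as $m\to\infty$, and the others form a Riemann sum.
Hence $G_m(t)\to A_0G(t)$. Finally,
$$
m^{2d}\,\E[Q_{\psi_m}(\xi^0)^2]=\int_1^\infty G_m(t)^2\,\alpha t^{-\alpha-1}\,\rmd t\;,
$$
and dominated convergence applies because $2(1-\nu)=2\alpha-2<\alpha$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{On the moment bound}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Since $\mathrm L(B_q)\leq1/q$, Minkowski's inequality gives
\begin{equation}\label{eq:Ta}
T_q(J)\leq q^{-1}\Big(\sum_{j\in J}b_j^{1/4}\Big)^2\;.
\end{equation}
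This proves \eqref{eq:T2}, as $2-\alpha/2=1+d$. On $B_q$ we have
$|1-\rme^{\rmi q\lambda}|\geq1$. By Parseval's identity,
$\int_{B_q}|\F x|^2\dL\leq\sum_j(x(j+q)-x(j))^2$. Take $x=\xi\1_J$, where
$J\subset[i,\infty)$ is an interval. At most $2q$ pairs $(j,j+q)$ have exactly
one element in $J$, so
\begin{equation}\label{eq:Tb}
T_q(J)\leq\sum_{j\in J}(b_j-b_{j+q})^{1/2}+2q\,b_i^{1/2}\;.
\end{equation}
We have $\sum_{j\geq k}(b_j-b_{j+q})\leq qb_k$. The Cauchy--Schwarz inequality
on each block $[2^li,2^{l+1}i)$ then gives, for $i\geq1$,
\begin{equation}\label{eq:dyad}
\sum_{j\geq i}(b_j-b_{j+q})^{1/2}\leq\sum_{l\geq0}(2^li\,q\,b_{2^li})^{1/2}
\lesssim q^{1/2}i^{(1-\alpha)/2}\;.
\end{equation}
This proves \eqref{eq:T1} for $i\geq q$. For $i<q$, split $J$ at $q$, apply
\eqref{eq:Ta} to the left part, and use that $T_q^{1/2}$ is subadditive on
disjoint sets.

If $q\leq n$, then \eqref{eq:Tb} and the Cauchy--Schwarz inequality bound the
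sum in \eqref{eq:T3} by a multiple of
$n^2qb_n+q^2\sum_{j>n}b_j\lesssim qn^{2-\alpha}=nq^{2d}(q/n)^{\alpha-1}$. If
$q>n$, then \eqref{eq:Ta} bounds it by
$q^{-2}n^4\sum_{j>n}b_j\lesssim n^{1+2d}\leq nq^{2d}$.
\end{proof}

We record two consequences, valid for any $\xi$ as in Lemma~\ref{lem:energy}.
Since $\rho^{2d}\lesssim q^{-2d}$ on $B_q$, \eqref{eq:T1} gives
\begin{equation}\label{eq:QN}
\|Q_{|\phi|}(\xi)\|_2\lesssim N(\phi)\;.
\end{equation}
Also $Q_\phi(x)-Q_\phi(y)=Q_\phi(x-y,x+y)$. The Cauchy--Schwarz inequality on
each $B_q$ therefore gives, for every interval $J\subset\N$,
\begin{equation}\label{eq:cut}
\|Q_\phi(\xi)-Q_\phi(\xi\1_J)\|_2\lesssim
\sum_q|\phi|_q\,q^{-d}\big(q^{-d}\,T_q(\N\setminus J)\big)^{1/2}\;.
\end{equation}

\subsection{Limit theory of the integrated periodogram}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Let $x(t)=(X_t-\E X_t)\1_{[1,n]}(t)$ and $\tilde I_n=|\F x|^2/(2\pi n)$. Since
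$f\asymp f_d$, Lemma~\ref{lem:kernel}(i) gives
\begin{equation}\label{eq:EI}
\E\tilde I_n(\lambda)=\Phi_n*f(\lambda)\lesssim(|\lambda|\vee n^{-1})^{-2d}\;.
\end{equation}
Set $\mathsf M_n(\phi)=\int\phi(I_n-\tilde I_n)/f_d\dL$ and
$M_{n,q}=\int_{B_q}|I_n-\tilde I_n|/f_d\dL$. We have
$2\pi nI_n=|\F x-\bar xD_n|^2$, where $\bar x=\F x(0)/n$ satisfies
$\|\bar x\|_2\lesssim n^{d-1/2}$ by \eqref{eq:EI}. On $B_q$ we have
$|D_n|\lesssim n\wedge q$ and $\|\F x(\lambda)\|_2\lesssim\sqrt n\,q^d$. Hence
$$
\E M_{n,q}\lesssim n^{-1}q^{-1-2d}\big(n^dq^d(n\wedge q)+n^{2d-1}(n\wedge q)^2\big)
\lesssim n^{d-1}q^{-d}\;.
$$
This is \eqref{eq:M}, and the bound in \eqref{eq:S} follows from
\eqref{eq:QN}.

It remains to bound $\mathsf R_n=\nu_n-\mathsf S_n-\mathsf M_n$. By dominated
convergence, $\mathsf R_n(\phi)=\sum_q\mathsf R_n(\phi\1_{B_q})$, so we may
assume $|\phi|\leq\1_{B_q}$. Write $x=\sum_{k\leq n}y_k$ with
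$y_k(t)=\xi_k(t-k)\1_{[1,n]}(t)$. The $y_k$ are independent and centered, and
the series converges in $L^4$ by \eqref{eq:marg}. Since
$\int\phi\tilde I_n/f_d\dL=Q_\phi(x)/n$, we have
$\mathsf R_n(\phi)=R_1+R_2+(R_3-\E R_3)$ with
\begin{gather*}
R_1=\int\phi\,\frac{\Phi_n*f-f}{f_d}\dL\;,\qquad
R_2=\frac1n\sum_{k\neq l}Q_\phi(y_k,y_l)\;,\\
R_3=\frac1n\sum_{k\leq n}\big(Q_\phi(y_k)-\1_{\{k\geq1\}}Q_\phi(\xi_k)\big)\;.
\end{gather*}

\noindent\textbf{Term $R_1$.} By Lemma~\ref{lem:kernel}(ii),
$|\Phi_n*f_d-f_d|/f_d\lesssim(q/n)^{1/2}$ on $B_q$. Also
$\|\Phi_n*h^*-h^*\|^2\leq n^{-1}\sum_k|k|c_k(h^*)^2\lesssim1/n$. Since
$\mathrm L(B_q)\leq1/q$, we get $|R_1|\lesssim(nq)^{-1/2}$.

\noindent\textbf{Term $R_2$.} Let $x'$ be an independent copy of $x$. By
orthogonality,
$$
\E R_2^2=\frac2{n^2}\sum_{k\neq l}\E[Q_\phi(y_k,y_l)^2]\leq
\frac2{n^2}\,\E[Q_\phi(x,x')^2]\;.
$$
Put $v=\phi\rho^{2d}\F x'$. Then
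$\E[Q_\phi(x,x')^2\mid x']=2\pi\int f\,|D_n*v|^2\dL$, and
$\|D_n*v\|\leq\|v\|$. Since $v$ is supported in $B_q$, we also have
$|D_n*v(\lambda)|\lesssim q\int|v|\dL\lesssim\sqrt q\,\|v\|$ for
$|\lambda|\leq\pi/(4q)$. Splitting the integral at $\pi/(4q)$ gives
$\int f|D_n*v|^2\dL\lesssim q^{2d}\|v\|^2$. By \eqref{eq:EI},
$\E\|v\|^2\lesssim nq^{-1-2d}$. Hence $\|R_2\|_2\lesssim(nq)^{-1/2}$.

\noindent\textbf{Term $R_3$.} For $1\leq k\leq n$, $y_k$ is a shift of
$\xi_k\1_{[0,i)}$ with $i=n-k+1$, and we use \eqref{eq:cut} and \eqref{eq:T1}.
For $k\leq0$, $y_k$ is a shift of $\xi_k\1_{[i,i+n)}$ with $i=1-k$, and we use
\eqref{eq:T1} if $i\leq n$ and \eqref{eq:T3} otherwise. The summands are
independent, so
$$
\var R_3\lesssim\frac{q^{-2d}}{n^2}\Big(\sum_{i=1}^n(1+i/q)^{-(\alpha-1)/2}
+n(1\wedge q/n)^{\alpha-1}\Big)\lesssim\frac{q^{-2d}}n(1\wedge q/n)^{(\alpha-1)/2}\;.
$$
This proves \eqref{eq:R}, and \eqref{eq:L1} follows because $d<1/2$.
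\end{proof}

The next proof follows the usual strategy for quadratic forms (see \cite{GS}),
which is to replace the weight by a simpler one. Our simpler weights vanish to
second order at the origin, so that only the increments of $X$ enter. We use
the following theorem of Hannan \cite{Hannan}, in the form given by Wu
\cite{Wu}. Let $V_t=g(\gamma_t,\gamma_{t-1},\dots)\in L^2$, and let $V_t'$ be
obtained by replacing $\gamma_0$ with an independent copy. If
$\sum_{t\geq0}\|V_t-V_t'\|_2<\infty$, then
$n^{-1/2}\sum_{t=1}^n(V_t-\E V_t)$ converges in law to a centered normal
variable with variance $\sum_{t\in\Z}\cov(V_0,V_t)$.

\begin{proof}[Proof of Theorem~\ref{theo:clt}]
The functions $\rho^{2-2d}p$ with $p\in\bigcup_m\pol_m$ are $N$-dense among
the $\phi$ of the theorem. Indeed, a continuous cutoff near $0$ changes $\phi$
little in $N$. After the cutoff, $\phi\rho^{2d-2}$ is continuous and can be
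approximated uniformly by some $p$.

The proposed variance is a quadratic form in $\phi$ which is $O(N(\phi)^2)$.
This follows from $\|\phi\|\leq N(\phi)$, \eqref{eq:QN} and
$Q_\phi(\xi_1,\xi_2)^2\leq Q_{|\phi|}(\xi_1)Q_{|\phi|}(\xi_2)$. In view of
\eqref{eq:L1}, it is thus enough to treat $\phi=\rho^{2-2d}p$.

Let $Y_t=X_t-X_{t-1}=\sum_k\nabla\xi_k(t-k)$, where
$\nabla\xi(j)=\xi(j)-\xi(j-1)$. By \ref{A3} and \eqref{eq:dyad} with $q=1$,
\begin{equation}\label{eq:sum}
\sum_j\big(\|\nabla\xi(j)\|_2+\|\nabla\xi(j)\|_4^2\big)<\infty\;.
\end{equation}
We have $2\pi n\rho^2I_n=|\F y|^2$, where $y$ is supported in $[1,n+1]$,
$y(t)=Y_t$ for $2\leq t\leq n$, and $y(1)$ and $y(n+1)$ are bounded in $L^2$.
Therefore
$$
\nu_n(\phi)=\frac1n\sum_{t=1}^n(V_t-\E V_t)+O_P(1/n)\;,\qquad
V_t=\sum_lc_l(p)\,Y_tY_{t-|l|}\;,
$$
where the sum over $l$ is finite. The variable $Y_t-\nabla\xi_0(t)$ is
independent of $\gamma_0$. So replacing $\gamma_0$ changes $Y_tY_u$ in $L^2$
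by at most a multiple of
$$
\|\nabla\xi(t)\|_2+\|\nabla\xi(u)\|_2+\|\nabla\xi(t)\|_4\|\nabla\xi(u)\|_4\;.
$$
By \eqref{eq:sum}, Hannan's theorem applies.

To compute the variance, expand $\cov(V_0,V_t)$ into products of covariances
and fourth cumulants of $Y$. All the series converge absolutely by
\eqref{eq:sum}. Since $Y$ has spectral density $\rho^2f$, the products of
covariances sum to $2\|2\pi\rho^2fp\|^2=2\|\phi f/f_d\|^2$. By independence of
the seeds, the cumulants sum to
\begin{equation}\label{eq:Wcum}
\sum_{j,j',l,l'}c_l(p)c_{l'}(p)\,
\cum\big(\nabla\xi(j),\nabla\xi(j-l),\nabla\xi(j'),\nabla\xi(j'-l')\big)\;.
\end{equation}
As $Q_\phi(x,y)=\sum_{j,l}c_l(p)\nabla x(j)\nabla y(j-l)$, this equals
$W(\phi)$.
\end{proof}

\subsection{Asymptotic normality in finite dimension}

Define $\lik_n(F)=\int(\ln F+I_n/F)\dL$. Then
$\min_{c>0}\lik_n(c(f_{d'}+h))=\Lambda_n(d',h)+1$, and the minimum is attained
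at $\hat c_n$ when $(d',h)=(\hat d_n,\hat h_n)$. Hence \eqref{eq:est} gives
\begin{equation}\label{eq:basic}
\lik_n(\hat f_n)\leq\lik_n(c(f_{d'}+h))+t_n\;,\qquad c>0,\ (d',h)\in K_n\;.
\end{equation}
By ergodicity the sample autocovariances converge almost surely. By the
Weierstrass theorem, almost surely,
\begin{equation}\label{eq:erg}
\int gI_n\dL\to\int gf\dL\quad\text{for all }g\in\cont\;.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:par}]
By \cite[Theorem~2]{DRR}, recalled in the introduction, and by \ref{A4},
$\hat\theta_n\to\theta^*$ almost surely. The map $d'\mapsto1/f_{d'}$ is smooth
from $(0,1/2)$ to $\cont$. Hence $\theta\mapsto1/F_\theta$ and
$\theta\mapsto\ln(F_\theta/f_{\vartheta_1})$ are twice continuously
differentiable into $\cont$ near $\theta^*$, while $\ln f_{\vartheta_1}$ is
affine in the first coordinate $\vartheta_1$. By \eqref{eq:erg}, along any
sequence $\theta_n\to\theta^*$, the Hessian of $\lik_n(F_\theta)$ converges to
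$$
\int\big(\partial_\theta^2\ln F_\theta+f\,\partial_\theta^2(1/F_\theta)\big)
\Big|_{\theta=\theta^*}\dL=\mathcal I\;.
$$
The gradient at $\theta^*$ is $-\zeta_n$, where $\zeta_n=\nu_n(Sf_d/f)$. The
components of $Sf_d/f$ are even, continuous outside $0$ and
$O(1+|\ln\rho|)$. By Theorem~\ref{theo:clt} and the Cramér--Wold device,
$\sqrt n\,\zeta_n\Rightarrow\mathcal N(0,2\mathcal I+\Omega)$. For any
$v_n=o_P(1)$,
$$
\lik_n(F_{\theta^*+v_n})-\lik_n(f)=-v_n^\top\zeta_n
+\tfrac12v_n^\top\mathcal Iv_n+o_P(|v_n|^2)\;.
$$
Comparing $v_n=\hat\theta_n-\theta^*$ with $0$ in \eqref{eq:basic} gives
$\hat\theta_n-\theta^*=O_P(n^{-1/2})$. Comparing it with
$\mathcal I^{-1}\zeta_n$ then gives
$\hat\theta_n-\theta^*=\mathcal I^{-1}\zeta_n+o_P(n^{-1/2})$.
\end{proof}

\subsection{Rates in infinite dimension}

We need a bound on $\nu_n$ which applies to random test functions. Bounding
the periodogram in the dual of a Sobolev space is an idea used in \cite{BDL}.
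Here the norm is rescaled by $m$ and the origin is treated separately.

\begin{lem}\label{lem:unif}
Assume \ref{A1}--\ref{A3}. For any sequence $m=m_n$ there are random variables
$Z_n=O_P(\sqrt{m/n})$ such that $|\nu_n(\phi)|\leq Z_n\|\phi\|_{(4)}$ for all
regular $\phi$ with $\|\phi\|_{(4)}<\infty$.
\end{lem}
\begin{proof}
Let $\|\phi\|_{(4)}=1$ and $\phi_1(\lambda)=\phi(|\lambda|\vee m^{-1})$. Then
$$
\sum_k(1+k^2/m^2)\,c_k(\phi_1)^2=\|\phi_1\|^2+\|\phi_1'\|^2/m^2\lesssim1\;.
$$
The Fourier series of $\phi_1$ converges uniformly, so
$$
\nu_n(\phi_1)^2\lesssim\sum_{k\in\Z}(1+k^2/m^2)^{-1}\,\nu_n(\cos(k\,\cdot))^2\;.
$$
By Proposition~\ref{prop:dec}, $(\mathsf S_n+\mathsf R_n)(\cos(k\,\cdot))$ has
second moment $O(1/n)$ uniformly in $k$, and
$\sup_k|\mathsf M_n(\cos(k\,\cdot))|\leq\sum_qM_{n,q}=O_P(n^{-1/2})$. The
right-hand side is therefore $O_P(m/n)$.

Next, $\phi-\phi_1=-\int_0^{1/m}\1_{[-x,x]}\,\phi'(x)\,\rmd x$, so
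$$
|\nu_n(\phi-\phi_1)|\leq\sqrt m\int_0^{1/m}(mx)^{-4\eta}\,
|\nu_n(\1_{[-x,x]})|\,\frac{\rmd x}x\;.
$$
Since $N(\1_{[-x,x]})\lesssim x^d$ and $4\eta<d$, \eqref{eq:L1} shows that
this has expectation $O(\sqrt{m/n})$. Neither bound depends on $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rate}]
Set $f_n^*=c^*(f_d+h_n^*)$, $\delta=\hat d_n-d$,
$\tilde c=\hat c_nm^{2\delta}$, $p=\hat c_n\hat h_n-c^*h_n^*$ and
$$
\Delta=(\hat f_n-f_n^*)/f_d=\tilde c\,g_\delta-c^*+p/f_d\;.
$$

\noindent\textbf{Step 1: consistency of $\hat d_n$.} For
$(d',h)\in\mathcal K_m$ we have $\rho\lesssim1/(f_{d'}+h)\lesssim1$. By
\eqref{eq:erg}, $\hat c_n$ lies in a fixed compact subset of $(0,\infty)$ with
probability tending to one. We work on this event, where
$y:=f/\hat f_n\asymp\rho^{2\delta}$.

Fix $x\in(0,1/2)$ and a smooth even $\chi$ with
$\1_{\{|\lambda|\geq x\}}\leq\chi\leq\1_{\{|\lambda|\geq x/2\}}$. The
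trigonometric polynomial $(1-\rme^{\rmi\lambda})\hat h_n$ is uniformly
bounded and has degree at most $m+1$. By Bernstein's inequality,
$|\hat h_n'|\leq C_xm$ on the support of $\chi$. Thus
$\|\chi f_d/\hat f_n\|_{(4)}\leq C_x'$, and Lemma~\ref{lem:unif} gives
$$
\lik_n(\hat f_n)\geq\int\ln\hat f_n\dL+\int_{|\lambda|\geq x}y\dL+o_P(1)\;.
$$
On the other hand, \eqref{eq:basic}, \eqref{eq:erg} and the uniform
convergence of $h_n^*$ give $\lik_n(\hat f_n)\leq\int\ln f\dL+1+o_P(1)$. Hence
$$
\int_{|\lambda|\geq x}(y-1-\ln y)\dL\leq\int_{|\lambda|<x}(1+\ln y)\dL+o_P(1)
\leq Cx\ln(1/x)+o_P(1)\;,
$$
with $C$ independent of $x$. If $|\delta|\geq\delta_0>0$, then
$y\notin[1/2,2]$ on a neighborhood of $0$ depending only on $\delta_0$. The
left-hand side is then bounded below by a positive constant for all small $x$.
Choosing $x$ small proves that $\delta=o_P(1)$.

\noindent\textbf{Step 2: the rate for $\Delta$.} We may now assume
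$|\delta|\leq\eta/4$, so that Lemma~\ref{lem:ident} applies. By
Lemma~\ref{lem:kernel}(iii), $(\hat h_n/f_{\hat d_n})^\sharp\lesssim1$ and
$(h_n^*/f_d)^\sharp\lesssim1$. Therefore
\begin{equation}\label{eq:ratio}
(f_d/\hat f_n)^\sharp\lesssim\rho^{2\delta}\lesssim m^{2|\delta|}w\;,\qquad
(f_d/f_n^*)^\sharp\lesssim1\;.
\end{equation}
Let $\phi=f_d/\hat f_n-f_d/f_n^*=-\Delta\,(f_d/\hat f_n)(f_d/f_n^*)$. By
\eqref{eq:mult} and Lemma~\ref{lem:ident},
\begin{equation}\label{eq:phi}
\|\phi\|_{(2)}\lesssim m^{2|\delta|}\|\Delta\|\;.
\end{equation}
With $z=f_n^*/\hat f_n\asymp\rho^{2\delta}$, the inequality
$\lik_n(\hat f_n)\leq\lik_n(f_n^*)+t_n$ reads
$$
\int(z-1-\ln z)\dL\leq-\nu_n(\phi)-\langle\phi,(f-f_n^*)/f_d\rangle+t_n
\lesssim m^{2|\delta|}(Z_n+\beta_n)\|\Delta\|+t_n\;.
$$
Lemma~\ref{lem:ident} also gives $|\Delta|\lesssim\sqrt m\,\|\Delta\|\,w$. So
there is a constant $x_0>0$ such that $\{|\lambda|\geq x_0/m\}$ carries at
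least half of $\|\Delta\|^2$. On that set,
$$
z-1-\ln z\geq\frac{(z-1)^2}{2(1\vee z)}\gtrsim
(\rho^{4\delta}\wedge\rho^{2\delta})\,\Delta^2\gtrsim m^{-4|\delta|}\Delta^2\;.
$$
It follows that $\|\Delta\|\leq m^{6|\delta|}O_P(\varepsilon_n)$. By
Lemma~\ref{lem:ident} and \ref{A5}, $|\delta|\leq m^{6|\delta|-s_0}O_P(1)$.
Since $\delta=o_P(1)$, this gives $\delta=O_P(m^{-s_0/2})$, and so
$m^{|\delta|}\to1$ in probability. Thus
\begin{equation}\label{eq:Delta}
\|\Delta\|=O_P(\varepsilon_n)\;,\qquad
|\delta|+|\tilde c-c^*|=O_P(\sqrt m\,\varepsilon_n)\;.
\end{equation}
As $\|\hat f_n/f-1\|\lesssim\|\Delta\|+\beta_n$, the first two claims follow.

\noindent\textbf{Step 3: the remaining parameters.} Let
$r_n=\sqrt m\,\varepsilon_n\ln m$. From $\hat c_n=\tilde cm^{-2\delta}$ we get
$\hat c_n-c^*=O_P(r_n)$. We also have
$|\rho^{-2\delta}-1|\lesssim|\delta|m^{2|\delta|}(\ln m)\,w$ and
$p/f_d=\Delta-(\hat c_n\rho^{-2\delta}-c^*)$. Hence $|p|\leq O_P(r_n)f_dw$.
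Lemma~\ref{lem:kernel}(iii), with the majorant
$|\lambda|^{-2d}(1+|m\lambda|^{-\eta})$, gives
$|p(\lambda)|\leq O_P(r_n)(|\lambda|\vee m^{-1})^{-2d}$ uniformly in
$\lambda$. Finally $\hat c_n(\hat h_n-h_n^*)=p-(\hat c_n-c^*)h_n^*$, and the
$h_n^*$ are uniformly bounded.
\end{proof}

\subsection{Limit law of the memory estimator}

By \eqref{eq:psibound},
\begin{equation}\label{eq:psiq}
m^dq^{-d}|\psi_m|_q\lesssim(q/m)^{1-d}\wedge(q/m)^{\eta-d}\;,
\quad\text{so that}\quad N(\psi_m)\lesssim m^{-d}\;.
\end{equation}

\begin{lem}\label{lem:score}
Assume \ref{A1}--\ref{A3} and \ref{A6}. If $m\to\infty$ and $m^\alpha=o(n)$,
then $\sqrt n\,m^d\,\nu_n(\psi_m)\Rightarrow\mathcal N(0,\kappa A_0^2\mathcal G)$.
\end{lem}
\begin{proof}
By \eqref{eq:R}, \eqref{eq:M} and \eqref{eq:psiq}, and since $m/n\to0$, both
$\mathsf R_n(\psi_m)$ and $\mathsf M_n(\psi_m)$ are $o_P(n^{-1/2}m^{-d})$. It
remains to check the conditions of the Lindeberg--Feller theorem for $n$
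independent copies of $V_m=m^dQ_{\psi_m}(\xi)$.

For $R>1$ and $m\geq R$ put $J=\N\cap[m/R,Rm]$,
$\psi_{m,R}=\psi_m\1_{\{|\lambda|\leq R/m\}}$ and
$V_{m,R}=m^dQ_{\psi_{m,R}}(\xi\1_J)$. By \eqref{eq:psiq},
$m^dN(\psi_m-\psi_{m,R})\lesssim R^{d-1}$. By Lemma~\ref{lem:energy},
$$
q^{-d}\,T_q(\N\setminus J)\lesssim\Big(1\wedge\frac m{Rq}\Big)
+\Big(1+\frac{Rm}q\Big)^{-(\alpha-1)/2}\;.
$$
Together with \eqref{eq:QN}, \eqref{eq:cut} and \eqref{eq:psiq}, this yields
\begin{equation}\label{eq:trunc}
\lim_{R\to\infty}\limsup_{m\to\infty}\|V_m-V_{m,R}\|_2=0\;.
\end{equation}
Lemma~\ref{lem:energy} also applies to the pulse $\xi^0$, with
$b_j=2(1+j)^{-\alpha}$. So \eqref{eq:trunc} holds for the variables $V_m^0$ and
$V^0_{m,R}$ built from $\xi^0$.

Fix $R$. By \eqref{eq:psibound},
$\int|\psi_{m,R}|\rho^{2d}\dL\leq C_Rm^{-1-2d}$. Thus $V_{m,R}$ is a quadratic
form in $(\xi(j))_{j\in J}$ whose coefficients are $O(m^{-1-d})$. By
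\eqref{eq:marg}, $\E V_{m,R}=O(m^{1-d-\alpha})\to0$. By \ref{A6}, the joint
fourth moments of $\xi$ on $J$ differ from $\kappa$ times those of $\xi^0$ by
$o(m^{-\alpha})$, uniformly. Hence
$$
\E V_{m,R}^2-\kappa\,\E(V_{m,R}^0)^2=o(m^4m^{-2-2d}m^{-\alpha})=o(1)\;.
$$
With \eqref{eq:trunc} and Lemma~\ref{lem:psi}, this gives $\E V_m\to0$ and
$\var V_m\to\kappa A_0^2\mathcal G$.

With $p$ as in \ref{A6}, Minkowski's inequality gives
$\E|V_{m,R}|^{p/2}\leq C_Rm^{\alpha(p/4-1)}$. So, for every $x>0$,
\begin{align*}
\E\big[V_m^2\1_{\{|V_m|>2x\sqrt n\}}\big]
&\leq4\|V_m-V_{m,R}\|_2^2+4\,\E\big[V_{m,R}^2\1_{\{|V_{m,R}|>x\sqrt n\}}\big]\\
&\leq4\|V_m-V_{m,R}\|_2^2+C_{R,x}\,(m^\alpha/n)^{p/4-1}\;.
\end{align*}
Letting $n\to\infty$ and then $R\to\infty$ proves Lindeberg's condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:d}]
We keep the notation of the proof of Theorem~\ref{theo:rate}.

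\noindent\textbf{Step 1: the estimating equation.} By Theorem~\ref{theo:rate}
and $m^{|\delta|}=O_P(1)$, we have
$\sup|\hat h_n-h_n^*|/f_{\hat d_n}=o_P(1)$. Hence
$\hat h_n/f_{\hat d_n}\to h^*/f_d$ uniformly, in probability. By the choice of
$M$, with probability tending to one, $(\hat d_n,\hat h_n)$ is an interior
point of $\mathcal K_m$ in $\R\times\pol_m$. Differentiating
$\lik_n(c(f_{d'}+h))$ in $c$, $d'$ and $h$ then gives
\begin{equation}\label{eq:score}
\int u\,\frac{I_n-\hat f_n}{\hat f_n^2}\dL=0\quad\text{for all }
u\in\pol_m+\R f_dg_\delta+\R f_d\dot g_\delta\;.
\end{equation}
Let $v=f_d(\dot g_\delta-\dot g_0+\tau_m(g_\delta-1))$ and
$\hat\psi=\psi_m+\mathsf Hv$. By \eqref{eq:psi}, $u=f_d\hat\psi$ is allowed in
\eqref{eq:score}. Since $v\in\mathcal V(B)$ with $B\lesssim|\delta|$,
Lemma~\ref{lem:norm} and \eqref{eq:Delta} give
$\|\hat\psi-\psi_m\|_{(1)}=O_P(\varepsilon_n)$.

Put $\hat R=c^*f_d/\hat f_n$, $R=c^*f_d/f_n^*$ and $\Delta^*=(f-f_n^*)/f_d$, so
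that $\|\Delta^*\|=c^*\beta_n$. Equation \eqref{eq:score} becomes
$$
\langle\hat\psi\hat R^2,\Delta-\Delta^*\rangle=\nu_n(\hat\psi\hat R^2)\;.
$$

\noindent\textbf{Step 2: replacing the test function by $\psi_m$.} Write
$$
\hat\psi\hat R^2-\psi_mR^2=(\hat\psi-\psi_m)\hat R^2+\psi_m(\hat R+R)(\hat R-R)\;.
$$
Here $\hat R-R=c^*\phi$. By \eqref{eq:mult}, \eqref{eq:psibound},
\eqref{eq:ratio} and \eqref{eq:phi}, the norm $\|\cdot\|_{(4)}$ of this
difference is $O_P(\varepsilon_n)$. Lemma~\ref{lem:unif} and the
Cauchy--Schwarz inequality give
$$
\langle\psi_mR^2,\Delta-\Delta^*\rangle=\nu_n(\psi_mR^2)+O_P(\varepsilon_n^2)\;.
$$
Fix $d'$ with $d<d'<\min(2d,1/2)$. Since $R=1/(1+h_n^*/f_d)$, we have
$|R^2-1|\lesssim|\lambda|^{2d}\lesssim|\lambda|^{d'}$. By \eqref{eq:psibound},
$$
|\psi_m(R^2-1)|\lesssim m^{-d'}(1+m|\lambda|)^{d'-1}\;.
$$
This deterministic function therefore has $L^2$ norm $O(m^{-d'-1/2})$ and norm
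$N$ of order $O(m^{-d'})$. Using \eqref{eq:L1}, \eqref{eq:Delta} and
$\|\psi_mR^2\|\lesssim m^{-1/2}$, we obtain
$$
\langle\psi_m,\Delta\rangle=\nu_n(\psi_m)
+O_P\big(m^{-1/2}\beta_n+m^{-d'}n^{-1/2}+\varepsilon_n^2\big)\;.
$$
By \ref{A5}, $\beta_n^2=O(m^{-1/2}\beta_n)$. Since
$m^{2+2d}=m^{4-\alpha}=o(n)$, we also have $m/n=o(m^{-d}n^{-1/2})$. Hence
\begin{equation}\label{eq:lin}
\langle\psi_m,\Delta\rangle=\nu_n(\psi_m)+O_P(m^{-1/2}\beta_n)+o_P(m^{-d}n^{-1/2})\;.
\end{equation}

\noindent\textbf{Step 3: conclusion.} By Taylor's formula,
$g_\delta=1+\delta\dot g_0+v_2/f_d$, where $v_2\in\mathcal V(B)$ with
$B\lesssim\delta^2$. The function $\psi_m$ is orthogonal to $1$ and to
$\pol_m/f_d$, and $\langle\psi_m,\dot g_0\rangle=\|\psi_m\|^2$. By
Lemmas~\ref{lem:norm} and~\ref{lem:psi} and by \eqref{eq:Delta},
$$
\langle\psi_m,\Delta\rangle
=\tilde c\,\big(\delta\|\psi_m\|^2+\langle\psi_m,\mathsf Hv_2\rangle\big)
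=\frac{4U^2c^*}m\,\delta\,(1+o_P(1))\;.
$$
Since $1-d=\alpha/2$, \eqref{eq:lin} now gives
$$
\sqrt{n/m^\alpha}\;\delta=(1+o_P(1))\,\frac{\sqrt n\,m^d\,\nu_n(\psi_m)}{4U^2c^*}
+O_P\big(\sqrt{n\,m^{1-\alpha}}\,\beta_n\big)+o_P(1)\;.
$$
The first term is $O_P(1)$ by \eqref{eq:L1} and \eqref{eq:psiq}, which proves
the rate. Under the additional assumptions, Lemma~\ref{lem:score} gives
\eqref{eq:cltd} with variance $\kappa\,\mathcal G\,(A_0/(4U^2c^*))^2$. This
equals \eqref{eq:sigma}.
\end{proof}

\subsection{On the examples}\label{sec:proof-ex}

\begin{proof}[Proof of \eqref{eq:Wlevy}]
For a Lévy seed and a non-increasing sequence,
$$
\cum(\xi(j_1),\dots,\xi(j_4))
=\kappa_4\sum_{T\geq1}(a_{T-1}-a_T)\prod_{i=1}^4\1_{[0,T)}(j_i)\;.
$$
For $\phi=\rho^{2-2d}p$, \eqref{eq:Wlevy} follows by multilinearity from the
expression \eqref{eq:Wcum} of $W(\phi)$. Both sides are quadratic forms in
$\phi$ of order $N(\phi)^2$. For the right-hand side, apply \eqref{eq:QN} to
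$\1_{[0,T)}$ with $\PP(T>j)=a_j/a_0$. The identity therefore extends by density
to every $\phi$ of Theorem~\ref{theo:clt}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
For the binomial seed, replacing each $a_j\geq1$ by $0$ changes $X$ only by a
constant, so we may assume $a_j<1$. Write $\tilde\gamma=\gamma-\E\gamma$.

\noindent\textbf{Moments.} Let $p\in\{2,4,6\}$ with $\E\gamma(1)^p<\infty$.
For $0\leq v\leq u\leq\max_ja_j$ we have
$\E|\tilde\gamma(u)-\tilde\gamma(v)|^p\lesssim u-v$. In case (a), the left-hand
side is a polynomial in $u-v$ with no constant term. In case (b), a Poisson
variable with mean $x=\zeta(u-v)$ has $p$-th moment $O(x+x^p)$. In case (c),
the increment is bounded and is non-zero with probability $O(u-v)$. By
\eqref{eq:power}, $a_j-a_{j+1}=O(j^{-\alpha-1})$. So \ref{A1} holds, and
\ref{A3} holds with $b_j$ proportional to $v_j$.

For $0\leq u_i\leq u$ and $u\to0$,
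$$
\E\prod_{i=1}^4\tilde\gamma(u_i)=\kappa_4\min_iu_i+O(u^2)\;.
$$
In case (a) this is the cumulant expansion. In cases (b) and (c), centering
changes the left-hand side by $O(u^2)$. Moreover
$\prod_i\gamma(u_i)=\gamma(\min_iu_i)$ unless $\gamma(u)\geq2$, and
$\E[\gamma(u)^4\1_{\{\gamma(u)\geq2\}}]=O(u^2)$. With the bound for $p=6$,
this proves \ref{A6}.

\noindent\textbf{Covariances.} In all three cases
$\cov(\gamma(u),\gamma(v))=\kappa_2(u\wedge v)+\kappa'uv$ for a constant
$\kappa'$. The autocovariance of $X$ is therefore
$$
r(k)=\kappa_2\sum_j(a_j\wedge a_{j+k})+\kappa'\sum_ja_ja_{j+k}\;.
$$
Only finitely many $a_j$ vanish, and the others satisfy
$(c/a_j)^{1/\alpha}=j+O(1)$. For large $k$, therefore, $a_{j+k}\leq a_j$ for
every $j$ with $a_j>0$, and the first sum equals $\sum_{j:a_j>0}a_{j+k}$. It
follows that $r(k)-r(k+1)=\kappa_2c\,k^{-\alpha}+O(k^{-\alpha-1})$. The
autocovariance associated with $f_d$ is
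$$
r^{(d)}(k)=\frac{\Gamma(1-2d)\,\Gamma(k+d)}{\Gamma(d)\Gamma(1-d)\,\Gamma(k+1-d)}\;,
\qquad r^{(d)}(k)-r^{(d)}(k+1)=\frac{1-2d}{k+1-d}\,r^{(d)}(k)\;.
$$
With the stated value of $c^*$, the sequence
$x_k=(r(k)/c^*-r^{(d)}(k))/(2\pi)$ tends to $0$ and satisfies
$x_k-x_{k+1}=O(k^{-\alpha-1})$. Hence $x_k=O(k^{-\alpha})$, and \ref{A2} holds
with $c_k(h^*)=x_{|k|}$.

\noindent\textbf{Approximation.} Let $h_n^*\in\pol_m$ have Fourier
coefficients $x_{|k|}-x_m$ for $|k|\leq m$. Then $g=h^*-h_n^*$ has Fourier
coefficients $x_{|k|\vee m}$, so
$$
\sup|g|\lesssim m^{1-\alpha}\;,\qquad\|g\|^2\lesssim m^{1-2\alpha}\;,\qquad
\|\rho g\|^2=2\sum_{k\geq m}(x_k-x_{k+1})^2\lesssim m^{-1-2\alpha}\;.
$$
By Hölder's inequality,
$\beta_n\lesssim\|g\|^{1-2d}\|\rho g\|^{2d}\lesssim m^{1/2-\alpha-2d}=m^{-3/2}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under a fourth moment condition on the seed, the consistency theorem of
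\cite{DRR} has been strengthened to a central limit theorem at rate $\sqrt n$
in finite dimension. In infinite dimension, it has been strengthened to rates
for all the parameters and a central limit theorem for the memory parameter.
Unlike the consistency theorem, these results use the trawl structure and
exclude the boundary case $d^*=0$.

Several questions remain. When $\kappa=0$, as for Brownian or linear seeds,
the limit in \eqref{eq:cltd} is degenerate, and we have not determined the
exact order of the error in the infinite dimensional model. Our bounds concern
a fixed process, and we make no minimax claim. Finally, the degree in
Corollary~\ref{cor:ex}(ii) depends on $\alpha^*$, so a data-driven choice of
$m$ would be useful.

\end{document}
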